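# A Short Convergence Proof for Dynamic Self-Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic self-adaptation, due to Salomon and van Hemmen, tries a longer and a shorter step along the normalized gradient and keeps the better one. Their main result is that, on a positive-definite quadratic form, this rule converges from every initial learning rate at a speed comparable to that of optimally tuned steepest descent. They prove it in one dimension, by following the orbit through several phases, and argue heuristically in higher dimensions. We derive it from a single non-increasing quantity, essentially the squared distance to the minimum plus a multiple of the squared learning rate. The proof is the same for every dimension and every adaptation factor, and its only tool is the Cauchy–Schwarz inequality. One further short argument recovers the sharper one-dimensional estimates, including the critical factor 1.839.

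**Keywords:** Steepest descent, Self-adaptation, Learning rate, Lyapunov function, Convergence rate.

## 1 Introduction

Learning by gradient descent requires a step length, and the right length depends on curvatures that are seldom known in advance. Salomon and van Hemmen (1996) let the cost function decide. At each iteration they multiply and divide the previous length by a factor $\zeta>1$ and take the better of the two steps. A step is taken even if both trials raise the cost, so the usual convergence argument, based on steady descent, does not apply.

Their proof for one dimension consists of two lemmas and three theorems. It separates a start phase from a final phase, and it treats factors below and above $\zeta_c\approx1.839$ differently. For two or more dimensions they give an approximate description of the oscillations in a narrow valley. We know of no other convergence proof for this rule. Here one lemma and one summation cover all of these cases. We first review related work and the ideas we take from it.

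Salomon (1998) carries the rule over to evolutionary gradient search. Hansen (2008) builds a modified version into an evolution strategy and evaluates it empirically.

Malitsky and Mishchenko (2020) analyze another gradient method that need not descend. Their Lyapunov function contains the squared distance to the minimum and the squared length of the last step. We borrow this form. Their step size comes from differences of gradients, so their estimates do not apply here. Kolzenburg and Richtárik (2026) similarly add a squared search radius to the cost.

Morinaga et al. (2021) study an evolution strategy with a potential that penalizes badly scaled step sizes. The maximum in our definition of $r_t$ below has the same purpose. We also use two standard devices: the comparison of exact line search with the step that minimizes the distance, and the counting of step-size increases against decreases.

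The closest theorem we know concerns AutoGD (Surjanovic et al., 2025), which compares three learning rates. On a broad class of functions it attains the rate of tuned gradient descent up to a constant. AutoGD, however, tests for sufficient decrease and may refuse to move. Dynamic self-adaptation has neither safeguard. Our contribution is an exact cancellation which shows that, on quadratic forms, it needs neither.

Like the original proof, ours concerns the normalized rule on a quadratic form. We do not treat momentum or the variant without normalization.

## 2 Dynamic self-adaptation of the learning rate

Let $f(\mathbf x)=\frac12\mathbf x^TH\mathbf x$ on $\mathbb R^n$, with $H$ symmetric and positive definite. Fix $\zeta>1$, a starting point $\mathbf x_0$, and a learning rate $\eta_0>0$. With $\mathbf e_t=H\mathbf x_t/|H\mathbf x_t|$, the rule is

$$
\mathbf x_{t+1}=\mathbf x_t-\eta_{t+1}\mathbf e_t,\qquad
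\eta_{t+1}=\begin{cases}\zeta\eta_t&\text{if } f(\mathbf x_t-\zeta\eta_t\mathbf e_t)\le f(\mathbf x_t-\eta_t\mathbf e_t/\zeta),\\ \eta_t/\zeta&\text{otherwise.}\end{cases}\tag{1}
$$

We call the first alternative an *up-step* and the second a *down-step*. If some $\mathbf x_t$ equals $0$, the procedure ends, and our statements refer to the iterates up to that time.

The rule uses only the direction of the gradient and a comparison of two values. Our results on the iterates therefore also hold for $\phi\circ f$ whenever $\phi$ is increasing with $\phi'>0$ on $(0,\infty)$. This includes the test function $\sqrt{|x|}$ of the original paper.

## 3 Convergence proof and rate estimates

This section states the results and explains the idea. The complete proofs are in the Appendix. Our symbols are as follows.

- $\lambda$ is the ratio of the largest to the smallest eigenvalue of $H$.
- $c=(\zeta+1/\zeta)/2>1$, so that $u_t=c\,\eta_t$ is the midpoint of the two trial lengths.
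- $R=\max(|\mathbf x_0|,\eta_0)$ and $\tau=1+\log_\zeta(R/\eta_0)$.

The main result (Theorem 2) is that, for every $n$, $H$, $\mathbf x_0$, $\eta_0$ and $\zeta$,

$$
|\mathbf x_t|^2\le\frac{\zeta^2R^2}{\zeta^2-1}\;e^{-\gamma\,(t-\tau)/\lambda},\tag{2}
$$

where $\gamma>0$ is an explicit constant depending on $\zeta$ alone.

### 3.1 One-dimensional case

**A. Convergence.** For $n=1$, an up-step occurs exactly when $|x_t|\ge u_t$. Squaring (1) shows that an up-step lowers $x^2$ by at least $\eta_t^2$, while a down-step raises it by at most $\eta_{t+1}^2$. The quantity $\eta^2/(\zeta^2-1)$ moves by exactly these amounts in the opposite direction. Hence

$$
x_t^2+\frac{\eta_t^2}{\zeta^2-1}
$$

never increases. This sum barely falls when $|x_t|$ is much smaller than $\eta_t$, so we put a floor under its first term. In any dimension, define

$$
V_t=r_t^2+\frac{\eta_t^2}{\zeta^2-1},\qquad r_t=\max(|\mathbf x_t|,\delta\eta_t),\qquad \delta=\frac{\sqrt{c^2-1}}{\zeta}<1.\tag{3}
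$$

Then $V_t$ still never increases, and every down-step removes a fixed fraction of it. Since $V_t$ bounds the learning rate, at least half of the steps, apart from a bounded number, are down-steps. This gives (2).

**B. Convergence rate.** Salomon and van Hemmen obtain sharper constants for $n=1$ in terms of the *reversal interval* $|x_t|<u_t$. These are not needed for (2), but we recover them as well.

By Theorem 2, the orbit first enters the reversal interval at a time $T\le\tau$. This is their Theorem 2, with a bound on the length of the start phase. Put

$$
m=\left\lceil\frac{\zeta^3-1}{\zeta^2+\zeta}\right\rceil\le\lceil\zeta\rceil,\tag{4}
$$

and let $N$ be the odd one of $m$ and $m+1$. Theorem 3 shows that an orbit with $|x_t|<u_t$ stays below $u_t$ forever, and stays below $u_t/\zeta$ from time $t+m$ on. This contains their Theorem 5, which has the least even integer $\ge\zeta$ in place of $m$. Repeated use of Theorem 3 gives

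$$
|x_t|<c\,\eta_0\,\zeta^{\,T-\lfloor(t-T)/N\rfloor}\qquad(t\ge T).\tag{5}
$$

We have $m=N=1$ exactly when $\zeta\le\zeta_c$, where $\zeta_c=1.839\ldots$ is the positive root of $\zeta^3=\zeta^2+\zeta+1$. This case is their Theorem 3, and (5) becomes their accuracy estimate (17).

### 3.2 n-dimensional case

In higher dimensions, two lengths take the place of $|x_t|$. The step $s_t$ minimizes the *cost* along the search line, and it decides between up and down. The step $p_t$ minimizes the *distance* to the origin, and it governs the change in $|\mathbf x_t|^2$. The Cauchy–Schwarz inequality gives $p_t\ge s_t$, which is just what the cancellation above requires. The eigenvalues enter only through $p_ts_t\ge|\mathbf x_t|^2/\lambda$.

## 4 Performance

Table 1 shows $V_t$ for the first example of the original paper. The cost rises between $t=4$ and $t=5$, but $V_t$ falls throughout.

**Table 1.** The run with $f(x)=x^2/2$, $x_0=54$, $\eta_0=2$ and $\zeta=2$, for which $\delta=3/8$.

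| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $x_t$ | 54 | 50 | 42 | 26 | −6 | 10 | 2 | −2 | 0 |
| $\eta_t$ | 2 | 4 | 8 | 16 | 32 | 16 | 8 | 4 | 2 |
| $V_t$, rounded | 2917 | 2505 | 1785 | 761 | 485 | 185 | 30 | 9 | 2 |

Ordinary steepest descent with the best constant learning rate contracts the distance by the factor $(\lambda-1)/(\lambda+1)$ per step in the worst case. For large $\lambda$ it needs about $\frac12\lambda\log(1/\varepsilon)$ steps to reach relative accuracy $\varepsilon$. By (2), dynamic self-adaptation has $|\mathbf x_t|\le\varepsilon R$ as soon as

$$
t\ge\tau+\frac\lambda\gamma\,\log\frac{\zeta^2}{(\zeta^2-1)\,\varepsilon^2}.
$$

This is of the same order in $\lambda$ and $\varepsilon$, and it does not depend on $n$. A poor choice of $\eta_0$ costs only logarithmically many steps. We have not optimized the constant; for $\zeta=2$ our value is $\gamma=27/455$.

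Salomon and van Hemmen also estimate heuristically that, in a narrow valley, the cost decays on average like $e^{-2\zeta t/\lambda}$. We prove this dependence on $t/\lambda$, but not the constant $2\zeta$, which cannot be valid for all $\zeta$ and $\lambda$. Indeed,

$$
|\mathbf x_t|+|\mathbf x_{t+1}|\ge\eta_{t+1}\ge\eta_0\,\zeta^{-t-1},
$$

so every infinite orbit decays more slowly than that estimate if $\zeta/\log\zeta>\lambda$. On a principal axis, all but countably many starting points give an infinite orbit.

## 5 Conclusion

The convergence of dynamic self-adaptation on quadratic forms rests on three facts:

- An up-step does not increase $V_t$.
- A down-step reduces $V_t$ by a fraction at least of order $1/\lambda$.
- Up-steps outnumber down-steps by at most $\tau$.

We leave open the best exponent for fixed $\zeta$ and large $\lambda$, and whether a similar quantity controls the simultaneous adaptation of learning rate and momentum.

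## Appendix

Lemma 1 and Theorem 2 make up the whole proof of the main result. The quantities $r_t$, $\delta$ and $V_t$ are defined in (3).

**Lemma 1** Let $s_t=|H\mathbf x_t|/(\mathbf e_t^TH\mathbf e_t)$ and $\theta=1/(c\,\zeta\lambda)<1$. The step from $\mathbf x_t$ is an up-step if and only if $s_t\ge u_t$. Moreover,

$$
r_{t+1}^2\le\begin{cases}r_t^2-\eta_t^2&\text{for an up-step,}\\[2pt](1-\theta)\,r_t^2+\eta_{t+1}^2&\text{for a down-step.}\end{cases}
$$

**Proof.** Drop the index $t$ and mark time $t+1$ by a prime. The parabola $h\mapsto f(\mathbf x-h\mathbf e)$ has its minimum at $s$, and $u$ is the midpoint of the trial lengths. This proves the first claim.

Put $p=\mathbf x^T\mathbf e=|H\mathbf x|\;\mathbf e^TH^{-1}\mathbf e$. By Cauchy–Schwarz, $(\mathbf e^TH\mathbf e)(\mathbf e^TH^{-1}\mathbf e)\ge1$. Thus

$$
s\le p\le|\mathbf x|,\qquad ps=\frac{\mathbf x^TH\mathbf x}{\mathbf e^TH\mathbf e}\ge\frac{|\mathbf x|^2}{\lambda},\qquad|\mathbf x'|^2=|\mathbf x|^2-2p\eta'+\eta'^2 .
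$$

In an up-step we have $|\mathbf x|\ge p\ge c\eta$, so $2p\eta'\ge2c\zeta\eta^2=\eta'^2+\eta^2$. Hence both $|\mathbf x'|^2$ and $(\delta\eta')^2=(c^2-1)\eta^2$ are at most $r^2-\eta^2$.

In a down-step we have $\eta'>s/(c\zeta)$, so $p\eta'\ge\theta|\mathbf x|^2$. Hence both $|\mathbf x'|^2$ and $(\delta\eta')^2$ are at most $(1-\theta)r^2+\eta'^2$. □

**Theorem 2** Let $M=1+1/(\delta^2(\zeta^2-1))$ and $\gamma=1/(2c\zeta M)$. For every $t$ we have $\eta_t\le\eta_0\zeta^\tau$, and (2) holds.

**Proof.** The term $\eta_t^2/(\zeta^2-1)$ of $V_t$ gains $\eta_t^2$ in an up-step and loses $\eta_{t+1}^2$ in a down-step. By Lemma 1, $V_t$ therefore never increases, and in a down-step it loses at least $\theta r_t^2\ge\theta V_t/M$. In particular,

$$
\eta_t^2\le(\zeta^2-1)V_0\le\zeta^2R^2=(\eta_0\zeta^\tau)^2 .
$$

If $d$ of the first $t$ steps are down-steps, then $\eta_t=\eta_0\zeta^{t-2d}$, so $d\ge(t-\tau)/2$. Now $|\mathbf x_t|^2\le V_t\le V_0\,e^{-\theta d/M}$ gives (2). □

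### Sharper constants in one dimension

The last theorem keeps the alternating steps of Salomon and van Hemmen's Theorem 5. Counting the short steps as well as the long ones lets one argument serve on both sides of $\zeta_c$.

**Theorem 3** Let $n=1$ and $|x_t|<u_t$, and let $m$ and $N$ be as in Section 3.1. Then $|x_{t'}|<u_t$ for all $t'\ge t$, and $|x_{t'}|<u_t/\zeta$ for all $t'\ge t+m$. Furthermore, $|x_{t+k}|<u_{t+k}=u_t/\zeta$ for some $k\le N$. The value $k=1$ works for all such $x_t$ if and only if $\zeta\le\zeta_c$.

**Proof.** By scaling and symmetry, take $t=0$, $\eta_0=1$ and $0<x_0<c$. Put $J=(-c/\zeta,\,c/\zeta)$.

All steps point toward the origin. So a step of length at most $1$ cannot leave $(-c,c)$, and a step of length $1/\zeta$ cannot leave $J$. Since $s=|x|$, Lemma 1 shows that the step lengths are $1/\zeta,\,1,\,1/\zeta,\,1,\dots$ up to the first odd time $k$ with $x_k\in J$. None of these steps can jump over $J$, whose length is $1+\zeta^{-2}$. The first $m$ terms of this alternating sequence add up to at least

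$$
\frac1\zeta+\frac{m-1}{2}\Bigl(1+\frac1\zeta\Bigr)\ \ge\ c-\frac c\zeta,\tag{6}
$$

the inequality being a rearrangement of $m\ge(\zeta^3-1)/(\zeta^2+\zeta)$. Hence the orbit enters $J$ by time $m$. If it enters at an even time, the next step has length $1/\zeta$ and keeps it in $J$. Thus $k\le N$ and $|x_k|<u_k=u_0/\zeta$. The hypothesis holds again at time $k$, and repeating the argument gives the bounds at all later times.

If $\zeta\le\zeta_c$, then $N=1$. If $\zeta>\zeta_c$, then (6) fails with $1$ in place of $m$, so $x_1=x_0-1/\zeta$ lies outside $J$ when $x_0$ is close to $c$. □
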